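# Path-Independent Isometric Vector Transports on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cayley vector transport on the Stiefel manifold $St(n,p)$ is isometric for a whole one-parameter family of metrics, but in general it depends on the path. We ask whether a path-independent transport can be isometric for the same family. For $p\ge2$ and $n>p(p+1)/2$, we prove that such a transport exists whenever $n$ is even. For odd $n$ in the same range, it exists for $p=3$ exactly when $n\equiv1\pmod{12}$, for $p=4$ always, and for $p=5$ exactly when $n\not\equiv5\pmod6$. The existence proofs are topological and do not give an efficient formula.

**Keywords:** Vector transport; Stiefel manifold; Horizontal bundle; Framed bordism

## 1 Introduction

A conjugate gradient method on a manifold must carry its previous direction into a new tangent space. The hybrid method of Wu [1] uses the Cayley transport of Zhu [2], which is isometric for every inner product
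$$\langle D,D'\rangle_{\gamma,X}=\operatorname{tr}\big(D^T(I-\gamma XX^T)D'\big),\qquad 0\le\gamma<1. \tag{1}$$
Another choice is to keep the coordinates of a vector in a field of bases, as in Huang, Absil and Gallivan [3]. That transport is independent of the path. Sutherland [4] proved that $St(n,p)$ is parallelizable for $p\ge2$, so it can be made globally smooth and isometric for any *one* value of $\gamma$.

In this paper we ask whether one transport can have both advantages. This amounts to asking whether $E^{\oplus p}$ is trivial, where $E$ is the bundle of vectors orthogonal to the columns of $X$. A theorem of Lam [5] makes $E^{\oplus r}$ trivial for $r\ge p+p/(n-p)$, which needs one copy too many for tall matrices. The closest earlier work is Allard's study of these sums [6]. As far as we recall, it covers $p=2$, and $p=3$ with $n$ even. We have not checked its full text, and we claim nothing new for those cases.

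For $n>p(p+1)/2$ we remove the extra copy for every $p\ge2$ when $n$ is even, and we settle $p=3,4,5$ when $n$ is odd. We borrow three ideas: the study of bundle maps through their singular sets (Koschorke [7]), index arguments for framed Lie groups (Becker and Schultz [8]), and the use of disc bundles to bound Lie groups (see Astey, Guest and Pastor [9]).

Section 2 reduces the question to one about a vector bundle. Section 3 proves the main theorem, Section 4 applies it to the eigenvalue problem, and Section 5 lists what is left open.

## 2 Preliminaries on vector transports

Throughout, $n>p$ and
$$V=St(n,p),\qquad q=n-p,\qquad m=pq,\qquad d=p(p-1)/2 .$$
Thus $\dim V=m+d$.

### 2.1 Universal transports and the horizontal bundle

The tangent space has a horizontal part and a vertical part:
$$T_XV=H_X\oplus X\mathfrak{so}(p),\qquad H_X=\{D\in\mathbb R^{n\times p}:X^TD=0\}. \tag{2}$$
The bundle $H=E^{\oplus p}$ has rank $m$.

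A Cayley step sends $(X,D)$ to $(QX,QD)$ with $Q$ orthogonal, so it preserves (1) for every $\gamma$. If only the last column of $X$ moves, the step gives parallel transport along a great circle of $S^q$. It therefore depends on the path when $q\ge2$.

A *path-independent transport* is a family of linear maps $\mathcal T_{X\to Y}:T_XV\to T_YV$, continuous in $(X,Y)$, with
$$\mathcal T_{X\to X}=\mathrm{id},\qquad \mathcal T_{Y\to Z}\mathcal T_{X\to Y}=\mathcal T_{X\to Z}.$$
We call it *universal* if it is isometric for all the metrics (1).

**Proposition 1** *The following are equivalent:*

1. *A smooth universal transport exists.*
2. *Some path-independent transport is isometric for two different values of $\gamma$.*
3. *The bundle $H$ is trivial.*

*If they fail, every path-independent transport sends some nonzero horizontal vector to a vertical one.*

**Proof.** Clearly the first statement implies the second. Since $\|D\|_\gamma^2=\|D\|_F^2-\gamma\|X^TD\|_F^2$, an isometry for two values of $\gamma$ preserves $\|X^TD\|_F$. Transporting a basis of one $H_X$ then trivializes $H$.

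If $H$ is trivial, choose a smooth orthonormal frame of it. Transport horizontal vectors by keeping their coordinates, and send $X\Omega$ to $Y\Omega$. This transport is universal.

Finally, suppose no nonzero vector of $H_X$ is ever sent to a vertical one. Then $\mathcal T_{X\to Y}$ followed by projection onto $H_Y$ trivializes $H$. ■

### 2.2 Framed manifolds

A *framing* is a stable trivialization of the tangent bundle. A closed framed $k$-manifold defines a class in the stable stem $\pi_k^S$. Changing the framing by a constant matrix changes this class at most by a sign. We *cancel* a bundle from both sides of an isomorphism by adding a complementary bundle. The class of $SO(p)$ with its left-invariant framing is written $[SO(p)]$.

We use the following known facts.

**(F1)** $V$ is $(q-1)$-connected and admits a framing. A stably trivial real or quaternionic bundle is trivial if its real rank exceeds the dimension of the base. See [10].

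**(F2)** The space $P_m=\mathbb RP^\infty/\mathbb RP^{m-1}$ is the Thom space of $m$ copies of the tautological line bundle. Sending a line to its reflection gives a $2m$-connected map $P_m\to O/O(m)$. It identifies the bottom sphere $i:S^m\to P_m$ with $O(m+1)/O(m)$, where the canonical rank $m$ bundle of $O/O(m)$ restricts to $TS^m$. See [10]. In particular, $\theta^*TS^m$ is trivial if $i\circ\theta$ is null-homotopic.

**(F3)** We have $2\eta=0$, and $\pi_3^S=\mathbb Z/24$ has a generator $\nu$ with $12\nu=\eta^3$. Also $\pi_4^S=0$, $\pi_6^S=\mathbb Z/2$ and $\pi_{10}^S=\mathbb Z/6$ [11].

**(F4)** $[SO(3)]=\pm2\nu$, and $[SO(5)]$ has order three. See [12] and its references.

**(F5)** The invariant $\alpha:\pi_{10}^S\to KO^{-10}(\mathrm{pt})=\mathbb Z/2$ is onto [13]. It vanishes on every framed manifold that admits positive scalar curvature [14].

## 3 Universal transports on the Stiefel manifold

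### 3.1 An obstruction

Let $z$ be a section of $H$ transverse to zero, with zero set $Z$. Its derivative and (2) give
$$TZ\oplus H\cong H\oplus\mathfrak{so}(p)\quad\text{over }Z.$$
Cancelling $H$ frames $Z$. A transverse homotopy of sections gives a framed bordism. Hence the class $\varepsilon(n,p)=[Z]\in\pi_d^S$ is independent of $z$, and it vanishes if $H$ has a nowhere-zero section.

**Lemma 2** *If $n$ and $p$ are odd, then*
$$\varepsilon(n,p)=2\binom{(n-1)/2}{(p-1)/2}[SO(p)].$$

**Proof.** The bundle $H$ is the pullback of the tangent bundle of the oriented Grassmannian $\widetilde G=V/SO(p)$. Take for $z$ the pullback of a vector field with nondegenerate zeros. Then $Z$ is a union of fibres $SO(p)$. On each fibre, the framing differs from the invariant one by the derivative of the vector field at the corresponding zero, which is a constant matrix. The Poincaré–Hopf theorem gives $\varepsilon(n,p)=\chi(\widetilde G)[SO(p)]$.

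Write $n=2j+1$ and $p=2k+1$. The Euler characteristic of $SO(n)/(SO(p)\times SO(q))$ is the ratio of the orders of the Weyl groups:
$$\frac{2^j\,j!}{2^k\,k!\cdot2^{j-k-1}(j-k)!}=2\binom jk .\qquad■$$

### 3.2 Existence of universal transports

Lemmas 4–8 are stated under the following assumption.

**Assumption 3** *$p\ge2$ and $n>p(p+1)/2$.*

It gives $q>d$, and hence $m\ge2d+2$.

**Lemma 4** *(a) Every map from a closed manifold of dimension at most $d$ into $V$ is null-homotopic. In a connected manifold of dimension $m+d$, a null-homotopic closed submanifold of dimension at most $d$ lies inside a smooth ball.*

*(b) Let $f:V\to S^r$, where $m\le r\le m+d$. Up to homotopy, $f$ factors through a map $\theta(f):S^{m+d}\to S^r$. In $\pi_{m+d}(S^r)=\pi^S_{m+d-r}$, this map is, up to sign, the class of a regular fibre of $f$, framed using any framing of $V$.*

**Proof.** The first claim follows from (F1). Since $m+d\ge2d+2$, homotopic embeddings of the submanifold are ambient isotopic. Comparing with an embedding into a small ball proves the rest of (a).

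For (b), put a regular fibre inside a ball. The map $f$ is homotopic to the Pontryagin–Thom map of this fibre, which is constant outside the ball. On the ball, all framings of $V$ agree up to homotopy and a constant matrix. ■

Write $X=(X',x)$, where $x$ is the last column and $X'\in V'=St(n,p-1)$. Let $\Pi=I-X'X'^T$, and let $E'$ be its range. The bundle
$$\xi=\{M\in\mathbb R^{n\times p}:X'^TM=0\}=\operatorname{Hom}(\mathbb R^p,E')$$
over $V'$ is stably trivial of rank $m+p$. We use the same letter for its pullbacks. The injection
$$a_X:\mathbb R^p\to\xi,\qquad a_X(c)=xc^T,$$
has cokernel $H$.

We compare it with an injection that depends only on $X'$. Identify $\mathbb R^n$ with $\Lambda^2\mathbb R^p\oplus\mathbb R^{n-d}$, and fix a unit vector $e$ in the second summand. Define
$$N(c)v=c\wedge v+(c^Tv)e,\qquad b_{X'}(c)=\Pi N(c).$$
For $c\ne0$ the matrix $N(c)$ has rank $p$, whereas $\ker\Pi$ has dimension $p-1$. So $b$ is injective. Since $\dim V'=m+d-q<m$, (F1) shows that
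$$\xi\ \text{ and }\ \operatorname{coker}b\ \text{ are trivial over }V'. \tag{3}$$
Join the two injections by
$$\Phi(X,s,c)=(1-s)\,a_X(c)-s\,b_{X'}(c),\qquad 0\le s\le1 .$$

**Lemma 5** *The zeros of $\Phi$ with $|c|=1$ are the points $(X(g),\tfrac12,g_p)$, where $g=(g_1,\dots,g_p)\in O(p)$ and*
$$X(g)=(g_p\wedge g_1,\dots,g_p\wedge g_{p-1},e).$$
*At each zero, the derivative in $(X,s)$ maps onto $\xi$. For $p\ge3$, $X(g)=X(g')$ holds exactly when $g'=\pm g$.*

**Proof.** At a zero, $s\ne0$. Applying the matrix $\Phi$ to vectors $v\perp c$ gives $\Pi(c\wedge v)=0$. By dimension, the columns of $X'$ form an orthonormal basis of $c\wedge c^\perp$, and so $\Pi e=e$. Applying $\Phi$ to $c$ now gives $(1-s)x=se$. Hence $s=\frac12$ and $x=e$. The converse is immediate.

Move the columns $x_i$ of $X'$ with arbitrary velocities $\dot x_i\in E'$. Then $\dot\Phi g_i=\frac12\dot x_i$ for $i<p$. If instead $X'$ is fixed, then $\dot\Phi g_i=0$ for $i<p$, and $\dot\Phi c=\frac12\dot x-2\dot s\,e$ runs through $E'$. This proves surjectivity.

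For $p\ge3$, the space $c\wedge\mathbb R^p$ determines $\pm c$. Given $c$, the matrix $X'$ determines the other columns of $g$. Also $X(-g)=X(g)$. ■

For $h\in SO(p)$ put $\hat h=\Lambda^2h\oplus I$. Then
$$X(hg)=\hat hX(g),\qquad \Phi(\hat hX,s,hc)=\hat h\,\Phi(X,s,c)\,h^{-1}. \tag{4}$$

**Lemma 6** *If $n$ and $p$ are even, then $H$ is trivial.*

**Proof.** The sets $K_\pm=\{X(g):\det g=\pm1\}$ are $SO(p)$-orbits, so they are connected submanifolds of dimension at most $d$. They are disjoint, by Lemma 5 for $p\ge4$ and directly for $p=2$, when they are two points.

Let $\sigma$ change the sign of the first column of $X$. This free involution exchanges $K_+$ and $K_-$, and it leaves $\Phi$ and the subspace $\xi\subset\mathbb R^{n\times p}$ unchanged. It is homotopic to the sign change of the last column, which is the antipodal map on the fibres $S^q$ of $V\to V'$. As $q$ is even, $\sigma$ reverses orientation.

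By Lemma 4(a), the image of $K_+$ in $V/\sigma$ lies inside a ball. Lifting this ball and multiplying by $[\frac14,\frac34]$ gives disjoint balls $B,\sigma B$ in $V\times(0,1)$. Outside their interiors, $\Phi(X,s,\cdot)$ is injective. After trivializing $\xi$, the restrictions of $\Phi$ to the two oriented boundaries define classes $y,y'\in\pi_{m+d}$ of the simply connected space of linear injections $\mathbb R^p\to\mathbb R^{m+p}$.

A complex structure on $\mathbb R^p$ orients $\xi$ in a way that depends only on the subspace $E'$. The trivializations at $X$ and $\sigma X$ therefore differ by a matrix of positive determinant. Over $B$, this matrix can be deformed to the identity. Since $\sigma$ reverses orientation, $y'=-y$.

Join the balls by a tube. On the boundary of the resulting ball, $\Phi$ has class $y+y'=0$, so it can be redefined inside to be injective everywhere. Thus $a$ and $-b$ are homotopic through injections. Their cokernels are isomorphic, and (3) applies. ■

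Call a framing of $G=SO(p)$ *homogeneous* if it is an isomorphism
$$TG\oplus(G\times R_0)\cong G\times R_1 \tag{5}$$
equivariant under left translation, where $R_0,R_1$ are real representations of $G$.

**Lemma 7** *If $p$ is odd, then $H\cong f^*TS^m$ for some $f:V\to S^m$, and $\pm\theta(f)$ is the class of a homogeneous framing of $SO(p)$. If $n$ is also odd, then $2\theta(f)=\pm\varepsilon(n,p)$.*

**Proof.** By Lemma 5, $g\mapsto X(g)$ embeds $SO(p)$ onto $K=\{X(g):g\in O(p)\}$. Extend $X(g)\mapsto g_p$, for $g\in SO(p)$, to a smooth map $\ell:V\to\mathbb R^p$. Then
$$\widetilde\Phi_{X,s}(c)=\big(\Phi(X,s,c),\ 4s(1-s)\,\ell(X)^Tc\big)\in\xi\oplus\mathbb R$$
is injective for all $(X,s)$. Let $C$ be its cokernel, and let $w$ be the section of $C$ represented by $(0,1)$.

At $s=0$ we have $C=H\oplus\mathbb Rw$. At $s=1$ we have $C=\operatorname{coker}b\oplus\mathbb Rw$. By (3), we can trivialize $C$ over $V\times[0,1]$ so that $w$ is constant at $s=1$. Put $f=w/|w|$ at $s=0$. Then $H\cong f^*TS^m$.

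The zero set of $w$ is $Z=K\times\{\frac12\}$. We identify it with the zero set $\{(X(g),\frac12,g_p):g\in SO(p)\}$ of
$$\Psi(X,s,c)=\widetilde\Phi_{X,s}(c)-(0,1),\qquad c\in\mathbb R^p .$$
There the first component of $\mathrm d\Psi$ is onto by Lemma 5, and the radial derivative in $c$ is $(0,1)$. So $\Psi$ and $w$ are transverse to zero. The preimage under $w$ of a generic closed ray from the origin is a framed bordism between $Z$ and a regular fibre of $f$. Hence $\theta(f)=\pm[Z]$, where $Z$ is framed by the isomorphism
$$TZ\oplus\xi\oplus\mathbb R\cong TV\oplus\mathbb R\oplus\mathbb R^p \tag{6}$$
induced by $\mathrm d\Psi$, together with stable trivializations of $TV$ and $\xi$ over $V$.

Since $K$ is null-homotopic in $V$, the choice of these trivializations affects only the sign. We choose
$$TV\oplus\operatorname{Sym}(p)\cong\mathbb R^{n\times p},\quad (D,S)\mapsto D+XS,$$
$$\xi\oplus\mathbb R^{(p-1)\times p}\cong\mathbb R^{n\times p},\quad (M,S)\mapsto M+X'S.$$
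Both are equivariant for the actions in (4), with linear actions on the constant summands.

Now deform the last component of $\Psi$ linearly to $(|c|^2-1)/2$. Throughout the deformation, the section vanishes on $Z$ and has radial derivative $(0,1)$ there. So the homotopy class of (6) does not change. At the end, (6) is equivariant by (4), and the framing is homogeneous.

If $n$ is odd, then $m$ is even. Choose a vector field on $S^m$ with two nondegenerate zeros of index $+1$, both at regular values of $f$. Compute $\varepsilon(n,p)$ from its pullback, and frame $V$ through $TV=f^*TS^m\oplus\mathfrak{so}(p)$. Each zero contributes the class of a regular fibre of $f$. Hence $\varepsilon(n,p)=\pm2\theta(f)$. ■

**Lemma 8** *Let $p$ and $m$ be odd. The class of every homogeneous framing of $G=SO(p)$ lies in the kernel of $i_*:\pi_d^S\to\pi_{m+d}(P_m)$.*

**Proof.** The target group is stable. By the Pontryagin–Thom theorem, it suffices to find a compact manifold $W$ with $\partial W=G$ and a line bundle $\lambda$ on $W$, trivialized on the boundary, such that the given stable trivialization of $TW\oplus m\lambda$ on $\partial W$ extends over $W$.

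Let $\tau=\operatorname{diag}(-1,-1,1,\dots,1)$. Let $\lambda$ be the line bundle of the double cover $G\to\bar G=\langle\tau\rangle\backslash G$, and let $W$ be its unit interval bundle. Then $\partial W=G$ and $TW=T\bar G\oplus\lambda$. The canonical trivialization of $\lambda$ on $\partial W$ defines a difference class
$$\delta=[\lambda,1]\in KO(W,\partial W).$$
Tensoring with $\lambda$ interchanges the two bundles, so $\lambda\delta=-\delta$.

The standard representation of $G$ descends to the bundle $2\lambda\oplus\mathbb R^{p-2}$ on $\bar G$. This bundle is trivialized by $(g,v)\mapsto g^{-1}v$. Thus $2\lambda=2$ in $KO(W)$. It follows that $2\delta=2\lambda\delta=-2\delta$, that is,
$$4\delta=0. \tag{7}$$

Let $k_j$ be the multiplicity of the eigenvalue $-1$ of $\tau$ on $R_j$. Both are even because $G$ is connected. Put $k=k_1-k_0$. The isomorphism (5) descends to $\bar G$. Therefore the class of $TW\oplus m\lambda$ in $KO(W,\partial W)$, relative to its boundary trivialization, is
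$$(m+1+k)\,\delta .$$
If $4$ divides $m+1+k$, this class vanishes by (7), and the trivialization extends.

Otherwise $m+1+k\equiv2\pmod4$, and we first pull the framing back by $g\mapsto g^{-1}$. Relative to the left-invariant framing, (5) has class $[R_1]-[R_0]$ in the abelian group $[G,O]$, up to a constant. Inversion negates each $[R_j]$. It also turns the left-invariant framing into the right-invariant one, whose class is $[\mathrm{Ad}]$. Up to sign, our bordism class is therefore also represented by a homogeneous framing with virtual representation $\mathrm{Ad}+R_0-R_1$, apart from trivial summands.

For this framing, $k$ is replaced by $2(p-2)-k$. Since $p$ is odd and $k$ is even, this is congruent to $k+2$ modulo $4$. The previous case applies. ■

**Theorem 9** *Suppose Assumption 3 holds.*

1. *If $n$ is even, then $St(n,p)$ has a universal transport.*
2. *If $n$ is odd, then:*
   - *for $p=3$, one exists if and only if $n\equiv1\pmod{12}$;*
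   - *for $p=4$, one always exists;*
   - *for $p=5$, one exists if and only if $n\not\equiv5\pmod6$.*

*The nonexistence statements hold for all odd $n>p$. In those cases $H$ does not even have a nowhere-zero section.*

**Proof.** By Proposition 1, we must decide whether $H$ is trivial.

*Even $n$.* For even $p$ this is Lemma 6. For odd $p$, the rank $m$ is odd. Lemmas 7 and 8 give $H\cong f^*TS^m$ with $i\circ\theta(f)$ null-homotopic. So $H$ is trivial by Lemma 4 and (F2).

*Nonexistence.* For odd $n$, Lemma 2 and (F4) give
$$\varepsilon(n,3)=\pm2(n-1)\nu,\qquad \varepsilon(n,5)=2\binom{(n-1)/2}{2}[SO(5)]. \tag{8}$$
The first class vanishes exactly when $12\mid n-1$. The second is nonzero exactly when $(n-1)/2\equiv2\pmod3$, that is, when $n\equiv5\pmod6$.

*The case $p=3$, $n\equiv1\pmod{12}$.* Lemma 7 and (8) give $2\theta(f)=0$. So $\theta(f)$ is $0$ or $\eta^3$. Here $m\equiv2\pmod4$, and the $(m+1)$-skeleton of $P_m$ is $S^m\vee S^{m+1}$. The next cell is attached by $(\eta,\pm2)$, because $Sq^2$ acts on the bottom class by the odd number $\binom m2$. Thus $i\circ\eta$ is divisible by two, and $i\circ\eta^2=0$. Hence $i\circ\theta(f)=0$, and (F2) applies.

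*The case $p=5$, $n$ odd, $n\not\equiv5\pmod6$.* Again $2\theta(f)=0$. The class $\theta(f)$ is represented by $SO(5)$, whose bi-invariant metric has positive scalar curvature. By (F3) and (F5), it lies in $\ker\alpha\cong\mathbb Z/3$. So $\theta(f)=0$ and $H$ is trivial.

*The case $p=4$, $n$ odd.* Identify $\xi$ with $E'\otimes\mathbb H$, so that $a_X(c)=x\otimes c$. By (F1), $\xi$ has an $\mathbb H$-linear isometric trivialization $t$ over $V'$. Put
$$\phi:V\to S^{m+3},\qquad \phi(X)=t(x\otimes1).$$
Then $H$ is the pullback of the canonical bundle by $y\circ\phi$, where $y$ is the natural composite
$$S^{m+3}=Sp(q+1)/Sp(q)\xrightarrow{\ y_0\ }U/U(2q)\longrightarrow O/O(m).$$

To compute $\theta(\phi)$, choose a regular value $u$ and write $t^{-1}u=v\otimes1+z$. Here $z$ is a section of $H'=E'\otimes\operatorname{Im}\mathbb H$, the horizontal bundle of $V'=St(n,3)$. The fibre $\phi^{-1}(u)=\{z=0,\ x=v\}$ is a copy of the zero set of $z$. Frame $V$ through
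$$TV\cong E\oplus H'\oplus\mathfrak{so}(3)\cong\phi^*TS^{m+3}\oplus\mathfrak{so}(3).$$
Along the fibre, $t^{-1}\mathrm d\phi$ is block triangular. It is the identity on $E$, and its $H'$-component on $TV'$ is $-\mathrm dz$. So $z$ is transverse to zero, and the two framings agree up to sign. By (8),
$$\theta(\phi)=\pm\varepsilon(n,3)\in4\pi_3^S .$$
This subgroup is generated by $8\nu$ and $\eta^3$. We show that $y$ kills both.

Since $m$ is even, $S^m\to P_m$ is an equivalence after inverting $2$. By (F2) and $\pi_6^S=\mathbb Z/2$, the group $\pi_{m+6}(O/O(m))$ has no $3$-torsion. Thus $y\circ8\nu=0$.

Next consider the fibration
$$S^{m+1}\to U/U(2q)\to U/U(2q+1).$$
The first two positive-dimensional cells of the base are those of $\Sigma(\mathbb CP^{2q+2}/\mathbb CP^{2q})=S^{m+3}\cup_\eta e^{m+5}$. So $\pi_{m+4}$ of the base vanishes, and $y_0\circ\eta$ comes from the fibre. Then $y_0\circ\eta^2$ comes from $\pi_{m+5}(S^{m+1})=\pi_4^S=0$. Thus $y\circ\eta^3=0$.

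Therefore $y\circ\phi$ is null-homotopic and $H$ is trivial. ■

## 4 The linear eigenvalue problem

The test problem of [1] minimizes $F(X)=-\operatorname{tr}(X^TAX)$ for a symmetric matrix $A$. For every $\gamma$, its Riemannian gradient is the horizontal vector $-2(I-XX^T)AX$. With a universal transport, all conjugate gradient directions therefore stay horizontal, as they do with the Cayley transport.

When no universal transport exists, Proposition 1 shows that every path-independent transport turns some horizontal $D\neq0$ into a vertical vector. Such a vector is tangent to an orbit $\{YQ:Q\in O(p)\}$, on which $F$ is constant. If the transport is isometric for $\gamma_0$, it multiplies $\|D\|_\gamma^2$ by $(1-\gamma)/(1-\gamma_0)$.

Table 1 lists the cases of Theorem 9 with $p=3,4,5$. The experiments in [1] use $p=5$ and $n=500,1000,2000,3000,4000$. All five manifolds have a universal transport, while $St(1001,5)$ has none.

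**Table 1:** Existence of a universal transport for $n>p(p+1)/2$

| $n \bmod 12$ | even | 1 | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|---|---|
| $p=3$ | yes | yes | no | no | no | no | no |
| $p=4$ | yes | yes | yes | yes | yes | yes | yes |
| $p=5$ | yes | yes | yes | no | yes | yes | no |

## 5 Conclusions

For $p\ge2$ and even $n>p(p+1)/2$, path independence is compatible with isometry for the whole family (1). In terms of bundles, Lam's bound can then be lowered from $p+1$ copies of $E$ to $p$. For $p=3$ and $p=5$, that bound is sharp for infinitely many odd $n$.

We have not classified odd $n$ with $p\ge6$, nor the range $n\le p(p+1)/2$. We also do not know whether the transports of Theorem 9 can be evaluated as cheaply as the Cayley transport.

## References

[1] M. Wu. A hybird conjugate gradient method on Stiefel manifold. *International Journal of Nonlinear Science*, 31(2021)(1):73–80.

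[2] X. Zhu. A Riemannian conjugate gradient method for optimization on the Stiefel manifold. *Computational Optimization and Applications*, 67(2017):73–110.

[3] W. Huang, P.-A. Absil and K. A. Gallivan. Intrinsic representation of tangent vectors and vector transports on matrix manifolds. *Numerische Mathematik*, 136(2017):523–543.

[4] W. A. Sutherland. A note on the parallelizability of sphere-bundles over spheres. *Journal of the London Mathematical Society*, 39(1964):55–62.

[5] T. Y. Lam. Series summation of stably free modules. *Quarterly Journal of Mathematics*, 27(1976):37–46.

[6] J. Allard. Sums of stably trivial vector bundles. *Mathematical Proceedings of the Cambridge Philosophical Society*, 87(1980).

[7] U. Koschorke. *Vector Fields and Other Vector Bundle Morphisms: A Singularity Approach*. Lecture Notes in Mathematics 847, Springer. 1981.

[8] J. C. Becker and R. E. Schultz. Fixed-point indices and left invariant framings. Lecture Notes in Mathematics 657, Springer. 1978, 1–31.

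[9] L. Astey, M. A. Guest and G. Pastor. Lie groups as framed boundaries. *Osaka Journal of Mathematics*, 25(1988):891–907.

[10] I. M. James. *The Topology of Stiefel Manifolds*. Cambridge University Press. 1976.

[11] H. Toda. *Composition Methods in Homotopy Groups of Spheres*. Princeton University Press. 1962.

[12] H. Minami. An alternative proof of some results on the framed bordism classes of low rank simple Lie groups. *Mathematical Journal of Okayama University*, 60(2018):165–173.

[13] J. F. Adams. On the groups $J(X)$, IV. *Topology*, 5(1966):21–71.

[14] N. Hitchin. Harmonic spinors. *Advances in Mathematics*, 14(1974):1–55.
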